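# Quadratic correlation under several rank caps: a threshold between three and four

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank cap on a Boolean quadratic $q$ bounds the polar rank of $q+a$ for a given quadratic $a$. We determine how many caps can be handled at once. Three caps have a common solution exactly when seven explicit inequalities between matrix ranks hold, and a solution can then be found in deterministic polynomial time. For four caps, the existence of a solution is NP-complete. Under any $k$ caps or exact rank distances, if some admissible quadratic has correlation at least $\varepsilon$ with a bounded function, then a randomized query algorithm finds an admissible quadratic within $\varepsilon$ of the optimum in time $2^{O(k\log^2(1/\varepsilon))}\operatorname{poly}(n)$. Consequently, at each fixed accuracy, capped correlation maximization takes polynomial time for up to three caps, and does not for four unless $\mathrm{NP}=\mathrm{RP}$. Under the randomized Exponential Time Hypothesis, the dependence on $k$ must be exponential.

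## 1 The capped objective and the threshold

A quadratic is a polynomial $q:\mathbb F_2^n\to\mathbb F_2$ of degree at most two, given by its coefficients. We identify its polar form $B_q(x,y)=q(x+y)+q(x)+q(y)+q(0)$ with an alternating matrix and put $\rho(q)=\operatorname{rk}B_q$. Every alternating matrix arises in this way. Put $\chi_q=(-1)^q$, $\langle f,g\rangle=\mathbb E_xf(x)g(x)$ and $\widehat f(v)=\langle f,\chi_v\rangle$, where $\chi_v(x)=(-1)^{v\cdot x}$.

Given quadratic *anchors* $a_1,\dots,a_k$ with polar matrices $A_i$, and even *caps* $r_i\ge0$, define

$$\mathcal C=\{q:\rho(q+a_i)\le r_i\text{ for all }i\},\qquad \mathrm{OPT}_{\mathcal C}(h)=\max_{q\in\mathcal C}|\langle h,\chi_q\rangle|.\tag{1}$$

The anchors and caps are part of the input, and $h:\mathbb F_2^n\to[-1,1]$ is accessed by queries. An *additive optimizer* reports that $\mathcal C$ is empty if it is, and otherwise returns a member with correlation at least $\mathrm{OPT}_{\mathcal C}(h)-\varepsilon$. Throughout, $0<\varepsilon\le1/2$.

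Schubr [1, Proposition 5.1] gives a restriction that preserves two caps, one on the rank of the output and one on its distance from a known quadratic. We ask how many caps an efficient optimizer can respect.

For three anchors write $\{i,i',i''\}=\{1,2,3\}$ and $C_i=A_{i'}+A_{i''}$, and put

$$d_i=\operatorname{rk}C_i,\quad N=\operatorname{rk}\begin{pmatrix}C_1&C_2\end{pmatrix},\quad f_i=\operatorname{rk}\begin{pmatrix}C_{i'}&C_i\\C_i&0\end{pmatrix},\quad g=\operatorname{rk}\begin{pmatrix}C_1&0\\0&C_2\\C_3&C_3\end{pmatrix}.\tag{2}$$

Since $C_1+C_2+C_3=0$, the number $f_i$ does not depend on the choice of $i'$.

**Theorem 1.1 (Three-cap criterion).** *For $k=3$, the class $\mathcal C$ is nonempty if and only if, for $i=1,2,3$,*

$$r_{i'}+r_{i''}\ge d_i,\tag{3}$$

$$r_1+r_2+r_3\ge\tfrac12(d_1+d_2+d_3)+2N-g,\tag{4}$$

$$r_1+r_2+r_3\ge2N+d_i-f_i.\tag{5}$$

*When these hold, a member can be found in deterministic polynomial time.*

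**Theorem 1.2 (Four-cap hardness).** *For $k=4$, deciding whether $\mathcal C$ is nonempty is NP-complete, even with $a_1=0$. The same holds when the four conditions are equalities $\rho(q+a_i)=r_i$.*

The difficulty in Theorem 1.2 disappears when the optimum is noticeable.

**Theorem 1.3 (Optimization above the error level).** *Let $k\ge1$ and $\mathcal C=\{q:\rho(q+a_i)\in\mathcal R_i\text{ for }i\le k\}$, for arbitrary given sets $\mathcal R_i\subseteq\{0,\dots,n\}$. There is a randomized algorithm with running time*

$$2^{O(k\log^2(1/\varepsilon))}\operatorname{poly}(n,\log(1/\delta))$$

*that returns either a member of $\mathcal C$ or a failure symbol. If $\mathcal C\neq\emptyset$ and $\mathrm{OPT}_{\mathcal C}(h)\ge\varepsilon$, then with probability at least $1-\delta$ it returns a member with correlation at least $\mathrm{OPT}_{\mathcal C}(h)-\varepsilon$.*

**Corollary 1.4 (The threshold).** *For $k\le3$ caps there is an additive optimizer with failure probability $\delta$ and running time $(1/\varepsilon)^{O(\log(1/\varepsilon))}\operatorname{poly}(n,\log(1/\delta))$. The same bound holds for the exact-rank class $\rho(q)=r$, uniformly in $r$. For any fixed $k\ge4$ and fixed $\varepsilon$, a bounded-error polynomial-time additive optimizer for $k$ caps would imply $\mathrm{NP}=\mathrm{RP}$.*

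The exact-rank statement is consistent with the Clique reduction of [1], in which $1/\varepsilon$ grows with the graph.

The class (1) is an intersection of balls in the rank metric. Intersections of two such balls of alternating matrices can be counted explicitly [2]. For rectangular matrices, Gadouleau and Yan [3] observe that pairwise distances do not determine the size of a triple intersection. In the Hamming metric, the closest-string problem is polynomial for every fixed number of centers [4], so no threshold occurs there.

The closest predecessor of Theorem 1.1 concerns the least feasible *sum* $r_1+r_2+r_3$. Half of it is the number of products of linear forms needed to compute $a_1+a_2$ and $a_1+a_3$, up to affine terms. The multiplicative complexity of such pairs was determined by Mirwald and Schnorr [5], and we claim no novelty for that consequence. Theorem 1.1 describes all feasible triples. Inequality (5) is an alternating counterpart of Ja'Ja's bound for pairs of bilinear forms [6], and the analogous question for rectangular matrices is a pencil completion problem of the kind studied in [7]. Theorem 1.2 starts from the nonsingular-matrix problem of Buss, Frandsen and Shallit [8], and encodes arbitrarily many matrices in four anchors.

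Theorem 1.3 calls the unconstrained optimizer of Briët and Castro-Silva [9]. In the quantum copy model, Dutt, Jacobs, Jeang, Mehraban and Podolskii [10] learn stabilizer states with prescribed entanglement across one cut, by rounding a nearby state. Here the rank conditions are solved algebraically, which allows several at once.

## 2 Ranks under low-rank updates

Every alternating matrix of rank $w$ can be written $UG^{-1}U^\top$, where $U$ has $w$ independent columns and $G$ is invertible and alternating. Conversely, every such product is alternating of rank $w$.

**Lemma 2.1 (Inversion).** *For such $U,G$ and an invertible alternating $n\times n$ matrix $B$,*

$$\operatorname{rk}(B^{-1}+UG^{-1}U^\top)=n-w+\operatorname{rk}(G+U^\top BU).$$

*Proof.* Compute the rank of $\begin{pmatrix}B^{-1}&U\\U^\top&G\end{pmatrix}$ from each of its two Schur complements. $\square$

**Lemma 2.2 (Attainable ranks).** *Let $d\ge1$. For $i\le k$, let $M_i$ be a binary matrix, and let $U_i(z),V_i(z)$ have $d$ columns, with entries affine in a binary vector $z$. All values of*

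$$\big(\operatorname{rk}(M_i+U_i(z)V_i(z)^\top)\big)_{i\le k}$$

*can be listed, each with a witness $z$, in deterministic time $2^{O(kd^2)}$ times a polynomial in the input size.*

*Proof.* By row and column operations assume $M_i=\operatorname{diag}(I,0)$. Split the rows of $U_i$ and $V_i$ accordingly into $U_i',U_i''$ and $V_i',V_i''$. Eliminating either identity block of $\begin{pmatrix}M_i&U_i\\V_i^\top&I_d\end{pmatrix}$ gives

$$\operatorname{rk}(M_i+U_iV_i^\top)=\operatorname{rk}M_i-d+\operatorname{rk}\begin{pmatrix}0&U_i''\\V_i''^\top&I_d+V_i'^\top U_i'\end{pmatrix}.$$

The last rank depends only on the $d\times d$ matrix $V_i'^\top U_i'$ and the subspaces $\ker U_i''$ and $\ker V_i''$ of $\mathbb F_2^d$. Call these data, over all $i$, the *type* of $z$. There are at most $2^{3kd^2}$ types.

To count the vectors of a type, first require only that the kernels contain the prescribed subspaces. This confines $z$ to an affine space $L$, possibly empty. The prescribed matrices impose $kd^2$ equations $e_j(z)=0$ of degree at most two. Their number of solutions is

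$$2^{-kd^2}\sum_{\lambda\in\mathbb F_2^{kd^2}}\ \sum_{z\in L}(-1)^{\sum_j\lambda_je_j(z)}.$$

Each inner sum is a quadratic Gauss sum, computable in polynomial time from Dickson's normal form. Counts with exact kernels follow by subtracting the counts for larger kernels, in decreasing order of total dimension. The same computation works after some coordinates of $z$ are fixed. Fixing them one at a time produces a witness for each nonempty type. $\square$

## 3 Seven necessary inequalities

Let $k=3$ and $V=\mathbb F_2^n$. Adding $a_1$ to every anchor, we may assume $A_1=0$. All three $A_i$ then vanish on $\ker C_1\cap\ker C_2$. Restricting to a complement of this space preserves the numbers (2). It also preserves feasibility, since solutions restrict and extend by zero. In the proof of the criterion we therefore assume $N=n$. Put

$$R_i=\ker C_i,\qquad R_i'=\{v\in R_i:C_{i'}v\in\operatorname{im}C_i\},$$

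$$T=\{(u_1,u_2,u_3)\in R_1\times R_2\times R_3:u_1+u_2+u_3=0\},$$

and let $\kappa_i=\dim R_i'$ and $\tau=\dim T$. The kernels of the last two matrices in (2) have dimensions $\kappa_i+n-d_i$ and $\tau$. Thus (4) and (5) read

$$\sum_jr_j\ge\tfrac12\sum_jd_j+\tau,\qquad \sum_jr_j\ge n+\kappa_i.\tag{6}$$

**Lemma 3.1 (Necessity).** *If $\mathcal C$ is nonempty, then (3) and (6) hold.*

*Proof.* Take $q\in\mathcal C$ and put $X_i=B_q+A_i$, so that $C_i=X_{i'}+X_{i''}$. We may assume $r_i=\operatorname{rk}X_i$. The form $X_i$ is nondegenerate on $E_i=V/\ker X_i$. Let $\mathcal E$ be the orthogonal sum of $E_1,E_2,E_3$. Since $N=n$, the natural map $V\to\mathcal E$ is injective, and we regard $V$ as a subspace of $\mathcal E$.

Project $V$ to $E_{i'}\oplus E_{i''}$. The form on this space pulls back to $C_i$. The image therefore has radical $R_i/(V\cap E_i)$, say of dimension $\tau_i$, and has dimension $d_i+\tau_i$. Its radical lies in its orthogonal complement, so

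$$r_{i'}+r_{i''}\ge d_i+2\tau_i.$$

This gives (3). The spaces $E_i$ are independent, so $T$ injects into $\bigoplus_iR_i/(V\cap E_i)$. Hence $\tau\le\sum_i\tau_i$, and adding the three inequalities gives the first part of (6).

For the second part take $i=3$. The orthogonal complement $V^\perp\subseteq\mathcal E$ has dimension $\sum_jr_j-n$. If $(v_1,v_2,v_3)\in R_3'$, then $(v_1,v_2,0)\in V^\perp$. Therefore

$$\dim\big(V^\perp\cap(E_1\oplus E_2)\big)\ge\kappa_3-\dim(R_3'\cap E_3).$$

If $v=(0,0,v_3)\in R_3'\cap E_3$, choose $v'\in V$ with $C_1v=C_3v'$. This equation says that $(v_1',v_2',v_3)\in V^\perp$. Thus the projection of $V^\perp$ to $E_3$ contains $R_3'\cap E_3$. Adding the dimensions of its kernel and image gives $\dim V^\perp\ge\kappa_3$. $\square$

## 4 A matching three-cap construction

We build the forms $X_i$ from pieces of rank two. The following lemma supplies the most economical pieces.

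**Lemma 4.1 (Independent pairs).** *Let $\pi_1,\pi_2,\pi_3:\Pi\to H$ be binary linear maps with sum zero, whose images span $H$. If $\dim H\ge2p$ and every $\pi_i$ has rank at least $p$, then there are $v_1,\dots,v_p\in\Pi$ for which the $2p$ vectors $\pi_1v_j,\pi_2v_j$ are independent.*

*Proof.* Use induction on $p$, the case $p=0$ being empty. Put $K_i=\ker\pi_i$. The vectors $\pi_1v,\pi_2v$ are independent exactly when $v\notin K_1\cup K_2\cup K_3$. Let

$$K_i^+=\{v:\pi_1v,\pi_2v\in\operatorname{im}\pi_i\}.$$

This space contains $K_{i'}$ and $K_{i''}$. It is the kernel of the surjection $\Pi\to H/\operatorname{im}\pi_i$ induced by $\pi_{i'}$. Call $i$ *tight* if $\operatorname{rk}\pi_i=p$. For tight $i$, the space $K_i^+$ has codimension at least $p$.

If $p=1$ and some $i$ is tight, take $v_1$ outside the two proper subspaces $K_i$ and $K_i^+$, and we are done. Otherwise consider the union of all $K_i$ and of the $K_i^+$ for tight $i$. By the containments above, it is a union of at most three subspaces of codimension at least two. Take $v_1$ outside it, and factor $H$ by the plane spanned by $\pi_1v_1,\pi_2v_1$. The dimension falls by two, each rank falls by at most two, and each tight rank falls by at most one. The induction hypothesis applies with $p-1$. $\square$

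We use the classification of pairs of alternating forms over an arbitrary field, due to Scharlau [11] and based on the Kronecker–Dieudonné normal form; see also [12, Lemma 3.8 and Theorem 3.9]. It gives a decomposition $V=E\oplus F^*$ and maps $P_i:E\to F$ with sum zero such that $C_i$ is the *double* of $P_i$:

$$C_i\big((u,\xi),(u',\xi')\big)=\xi(P_iu')+\xi'(P_iu).$$

Moreover, $(P_1,P_2,P_3)$ is a direct sum of blocks of the following kinds. Here $t\ge1$ is the dimension of the domain, and $\mathcal P_t$ denotes the polynomials in $\mathbb F_2[\zeta]$ of degree less than $t$.

- *Singular:* $P_1,P_2:\mathcal P_t\to\mathcal P_{t+1}$ are multiplication by $1$ and by $\zeta$.
- *Invertible:* all three $P_i$ are invertible.
- *Jordan of type $i$:* $P_{i'}$ and $P_{i''}$ are invertible, and $P_{i'}^{-1}P_i$ is a single nilpotent Jordan block.

Transposed singular blocks are unnecessary, because exchanging the two summands of a block transposes it. Singular blocks with $t=0$ are excluded by $N=n$.

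**Lemma 4.2 (Sufficiency).** *If (3) and (6) hold, then $\mathcal C$ is nonempty.*

*Proof.* It suffices to find maps $Y_i:E\to F$ with $Y_{i'}+Y_{i''}=P_i$ and $\operatorname{rk}Y_i\le r_i/2$. Indeed, if $X_i$ is the double of $Y_i$, then the polar matrix $A_1+X_1=A_2+X_2=A_3+X_3$ meets all three caps.

*The inequalities in block terms.* Let $s$ count the singular blocks, let $\ell_i$ count the Jordan blocks of type $i$, and let $b_i$ count those of them with $t\ge2$. Put

$$S=\ker P_1\oplus\ker P_2\oplus\ker P_3,\quad m=\dim E/S,\quad \sigma_i=r_i/2-\ell_i,\quad \sigma=\sigma_1+\sigma_2+\sigma_3.$$

Then $\dim\ker P_i=\ell_i$, $n=2\dim E+s$ and $d_i=2(\dim E-\ell_i)$.

Note that $R_i'$ is the radical of $C_{i'}$ restricted to $R_i$. On a singular block, $R_1,R_2,R_3$ are the lines in $F^*$ spanned by the top coefficient, evaluation at $0$ and evaluation at $1$. These lines are distinct, and they are dependent only when $t=1$. On a Jordan block of type $i$, only $R_i$ is nonzero. It is a plane, on which $C_{i'}$ vanishes exactly when $t\ge2$. Hence $\tau$ counts the singular blocks with $t=1$, and $\kappa_i=s+2b_i$. The hypotheses become

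$$\sigma_{i'}+\sigma_{i''}\ge m,\qquad 2\sigma\ge3m+\tau,\qquad \sigma\ge m+s+b_i.\tag{7}$$

*Three kinds of pieces.* We define the $Y_i$ on the summands of a direct decomposition of $E$. Each rule below satisfies the equations $Y_{j'}+Y_{j''}=P_j$ on its summand.

1. For $u\in\ker P_i$, put $Y_iu=P_{i'}u$ and $Y_{i'}u=Y_{i''}u=0$. This adds at most one to $\operatorname{rk}Y_i$, and nothing to the other ranks.
2. For any $u$ and a chosen index $i$, put $Y_iu=0$, $Y_{i'}u=P_{i''}u$ and $Y_{i''}u=P_{i'}u$. We say that $u$ *spares* $i$. This adds at most one to each of the other two ranks.
3. Let $\Pi$ consist of the triples $(u_1,u_2,u_3)\in E^3$ with sum zero and $P_2u_1=P_1u_2$. For such a triple, $y_i:=P_{i'}u_{i''}=P_{i''}u_{i'}$ for every $i$. If it spans a plane, put $Y_iu_i=0$ and $Y_iu_{i'}=Y_iu_{i''}=y_i$. This covers two dimensions and adds at most one to each rank, as in Karatsuba multiplication.

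Define $\pi_i:\Pi\to E/S$ by $\pi_i(u_1,u_2,u_3)=u_i+S$. On a singular block the triples are $(u,\zeta u,(1+\zeta)u)$ with $u\in\mathcal P_{t-1}$. There each $\pi_i$ has rank $t-1$, and the images span $\mathcal P_t$ unless $t=1$. On any other block, if $P_{i'}$ is invertible, then $u_{i'}$ is free and $u_i=P_{i'}^{-1}P_iu_{i'}$. So $\pi_i$ is onto, except on Jordan blocks of type $i$ with $t\ge2$, where its image has codimension one. Altogether,

$$\dim(\operatorname{im}\pi_1+\operatorname{im}\pi_2)=m-\tau,\qquad \operatorname{rk}\pi_i=m-s-b_i.\tag{8}$$

*Allocation.* Suppose first that some $\sigma_i$ is negative, say $\sigma_3=-e$. Then $e\le\ell_3$, and $\sigma_1,\sigma_2\ge m+e$ by (7). Extend bases of the three kernels to a basis of $E$. Let the $m$ new vectors and $e$ of the vectors in $\ker P_3$ spare $3$, and use rule 1 on the rest. The ranks are at most $\ell_1+m+e$, $\ell_2+m+e$ and $\ell_3-e$, as required.

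Now suppose that all $\sigma_i\ge0$, and put $p=\max(0,2m-\sigma)$. By (7), (8) and Lemma 4.1, there are $p$ planes of the third kind that are independent modulo $S$. Complete them and the kernel bases by $m-2p$ further vectors. We claim that

$$\sum_{i\in I}(m-p-\sigma_i)\le m-2p\qquad\text{for every }I\subseteq\{1,2,3\}.$$

For $|I|=0$ this is already known. For $I=\{i\}$ it says $p\le\sigma_i$, which follows from $\sigma_i\ge0$ and $\sigma+\sigma_i\ge2m$. For $|I|=2$ it is the first inequality in (7). For $|I|=3$ it says $p\ge2m-\sigma$.

We can therefore choose integers $c_i\ge\max(0,m-p-\sigma_i)$ with sum $m-2p$. Let $c_i$ of the further vectors spare $i$, and use rule 1 on the kernel bases. Then $\operatorname{rk}Y_i\le\ell_i+p+(m-2p-c_i)\le r_i/2$. $\square$

*Proof of Theorem 1.1.* Lemmas 3.1 and 4.2 prove the criterion. It remains to find a member. If $r_1=0$, return $a_1$. Otherwise replace $A_1$ by $A_1+uv^\top+vu^\top$ and $r_1$ by $r_1-2$. Every solution of the new instance solves the old one. Some choice of $(u,v)$ keeps the instance feasible, because an alternating matrix of rank at most $r_1$ is a sum of $r_1/2$ matrices $uv^\top+vu^\top$.

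Each of the eight matrices in (2) changes in at most three blocks. Lemma 2.2 with $k=8$ and $d=6$ therefore lists all attainable values of (2), with witnesses, in polynomial time. Choose one that satisfies the criterion, and repeat. $\square$

## 5 The four-cap reduction

Let $B_2,B_3,B_4$ be invertible alternating matrices and let $w\le n$ be even. Consider the polar matrices and caps

$$(A_1,\dots,A_4)=(0,B_2^{-1},B_3^{-1},B_4^{-1}),\qquad (r_1,\dots,r_4)=(w,n-w,n-w,n-w).\tag{9}$$

**Lemma 5.1 (Agreement subspaces).** *The caps (9) have a solution exactly when $B_2,B_3,B_4$ restrict to one and the same nondegenerate form on some $w$-dimensional subspace $W$. Every solution meets all four caps with equality.*

*Proof.* Write $B_q=UG^{-1}U^\top$, of rank $w'\le w$. By Lemma 2.1 the last three caps hold exactly when $w'=w$ and $G=U^\top B_iU$ for $i=2,3,4$. Take $W$ to be the column space of $U$. $\square$

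We make the differences $B_i+B_j$ out of singular blocks. Given lengths $t_j\ge0$, put $E=\bigoplus_j\mathcal P_{t_j}$ and $F=\bigoplus_j\mathcal P_{t_j+1}$. On $E\oplus F^*$, let $\alpha_0$ and $\alpha_1$ be the doubles of multiplication by $1$ and by $\zeta$.

**Lemma 5.2 (Large isotropic subspaces).** *Suppose that $\alpha_0$ and $\alpha_1$ vanish on a subspace $W\not\subseteq F^*$ of dimension $\dim F-1$. Let $Z$ be the projection of $W$ to $E$. Then $W\cap F^*$ is the annihilator $(Z+\zeta Z)^\perp$, and $Z$ has a basis $z,\zeta z,\dots,\zeta^{s-1}z$.*

*Proof.* Let $s=\dim Z\ge1$. Isotropy gives $W\cap F^*\subseteq(Z+\zeta Z)^\perp$, so

$$\dim F-1\le s+\dim F-\dim(Z+\zeta Z).$$

An element of largest degree shows that $\zeta Z\not\subseteq Z$. Hence $\dim(Z+\zeta Z)=s+1$, and the inclusion is an equality.

Put $Z_j=\{z:z,\zeta z,\dots,\zeta^jz\in Z\}$. Then $Z_{j+1}$ is the kernel of the map $z\mapsto\zeta^{j+1}z$ from $Z_j$ to the line $(Z+\zeta Z)/Z$. So $Z_{s-1}$ contains some $z\ne0$. The $s$ vectors $\zeta^jz$ with $j<s$ have distinct degrees, so they form a basis of $Z$. $\square$

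*Proof of Theorem 1.2.* Both problems are in NP. We reduce from 3-SAT with variables $z_1,\dots,z_m$ and at least one clause.

*A space of matrices.* Add a variable $z_0$. Represent the literal $z_j$ by the linear form $z_0+z_j$, and its negation by $z_j$. When $z_0=1$, a form equals one exactly when its literal is false. To a clause with forms $l_1,l_2,l_3$ assign the matrix

$$\begin{pmatrix}l_1&z_0&0\\0&l_2&z_0\\z_0&0&l_3\end{pmatrix},$$

whose determinant is $l_1l_2l_3+z_0$. Take the direct sum of these matrices and one or two $1\times1$ blocks $(z_0)$, so that the total size $t$ is odd. Call it $M(z)=\sum_{j=0}^mz_jM_j$. It is invertible exactly when $z_0=1$ and the formula is satisfied.

*The forms.* Use $m+1$ *long* indices $j=0,\dots,m$ of length $t$, and $t$ *null* indices of length $0$. They contribute a space

$$V_0=E_{\rm long}\oplus F^*_{\rm long}\oplus\Lambda,$$

where $\Lambda=\mathbb F_2^t$ is the null part of $F^*$. Define an alternating form $\beta$ on $V_0$ as follows. Identifying $\mathcal P_t$ with $\mathbb F_2^t$, put

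$$\beta(\nu,u)=\beta(u,\nu)=\sum_{j=0}^m\nu^\top M_ju_j\qquad(\nu\in\Lambda,\ u\in E_{\rm long}).$$

On each summand $j=1,\dots,m$ of $F^*_{\rm long}$, let $\beta$ be a nondegenerate alternating form, which exists because $t+1$ is even. All other pairings are zero, including those involving the summand $j=0$ of $F^*_{\rm long}$.

Identify $V_0$ with $\mathbb F_2^{n_0}$ and add $n_0$ *short* indices of length $1$. A vector of $E\oplus F^*$ is now $(y,e,\xi^0,\xi^1)\in(\mathbb F_2^{n_0})^4$, where $y\in V_0$, $e\in E_{\rm short}$ and $(\xi^0,\xi^1)\in F^*_{\rm short}$. The short part of $\alpha_c$ pairs $e$ with $\xi^c$. Using bars for the second argument, put

$$B=\beta(y,\bar y)+y\cdot\bar e+\bar y\cdot e+\xi^0\cdot\bar\xi^1+\bar\xi^0\cdot\xi^1,$$

$$(B_2,B_3,B_4)=(B,\ B+\alpha_0,\ B+\alpha_1),\qquad n=4n_0,\qquad w=\dim F-1.$$

The number $\dim F=(m+1)(t+1)+t+2n_0$ is odd, so $w$ is even.

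The short indices make the three forms invertible. For a vector in the radical of $B+\alpha_0$, testing against $\bar\xi^1,\bar e,\bar y,\bar\xi^0$ in this order gives $\xi^0=0$, $y=0$, $e=0$ and $\xi^1=0$. The same tests work for $B$, and exchanging the superscripts handles $B+\alpha_1$.

Output (9). By Lemma 5.1, it remains to show that the formula is satisfiable exactly when $\alpha_0,\alpha_1$ vanish and $B$ is nondegenerate on some $W$ of dimension $w$.

*From an assignment to a subspace.* Let $M(z)$ be invertible. Put $Z=z\mathcal P_t\subseteq E_{\rm long}$ and $W=Z\oplus(Z+\zeta Z)^\perp$. This space has dimension $w$, and $\alpha_0,\alpha_1$ vanish on it. With respect to $B$ it is the orthogonal sum of

$$Z\oplus\Lambda,\qquad \Big\{\xi\in F^*_{\rm long}:\sum_jz_j\xi_j=0\Big\},\qquad F^*_{\rm short}.$$

The first is nondegenerate because $M(z)$ is invertible. The second projects isomorphically onto the summands $j\ge1$ because $z_0=1$, so it is nondegenerate. So is the third, by the definition of $B$.

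*From a subspace to an assignment.* Note that $B(\Lambda,F^*)=0$. If $W\subseteq F^*$, then $W$ is a hyperplane of $F^*$. It meets $\Lambda$ nontrivially because $t\ge2$, contradicting nondegeneracy. Hence Lemma 5.2 applies. Since $Z+\zeta Z$ vanishes at the null indices, $\Lambda\subseteq W$.

For $\nu\in\Lambda$, the functional $B(\nu,\cdot)$ on $W$ factors through $Z$. Nondegeneracy makes the resulting map $\Lambda\to Z^*$ injective, so $s\ge t$. But $\zeta^{s-1}z\in E$, where all degrees are less than $t$. Therefore $s=t$, and $z$ is a vector of constants supported on the long indices. The pairing of $\Lambda$ with $Z$ then has matrix $M(z)$, which must be invertible.

The last assertion of Lemma 5.1 gives the version with equalities. $\square$

## 6 Optimization near a correlating quadratic

We use two algorithms for $f:\mathbb F_2^n\to[-1,1]$, each with failure probability $\delta$.

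- The quadratic Goldreich–Levin algorithm [9, Theorems 1.1 and 3.1] finds a quadratic whose absolute correlation is within $\eta$ of the unconstrained maximum. It takes time $(1/\eta)^{O(\log(1/\eta))}\operatorname{poly}(n,\log(1/\delta))$.
- The linear Goldreich–Levin algorithm, as stated in [9, Theorem 2.1], lists $O(\theta^{-2})$ frequencies, including every $v$ with $|\widehat f(v)|\ge\theta$. It takes time $\operatorname{poly}(n,1/\theta,\log(1/\delta))$.

For even $d$ let $Q(y)=y_1y_2+\dots+y_{d-1}y_d$, with polar matrix $J$. By Dickson's normal form, a quadratic of polar rank $d$ equals $Q(U^\top x)+u\cdot x$ up to a constant, where $U$ has $d$ independent columns. For every $n\times d$ matrix $U$ and every $t\in\mathbb F_2^d$,

$$(-1)^{Q(U^\top x+t)+u\cdot x}=2^{-d/2}\sum_{y\in\mathbb F_2^d}(-1)^{Q(y)+t\cdot y}\chi_{u+Uy}(x),\tag{10}$$

as one checks one pair of coordinates at a time. In particular, $|\langle\chi_q,\chi_b\rangle|\le2^{-\rho(q+b)/2}$.

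The first step is the greedy quadratic decomposition used by Tulsiani and Wolf [13].

**Lemma 6.1 (A covering list).** *Put $D=2\log_2(8/\varepsilon^2)$. In time $(1/\varepsilon)^{O(\log(1/\varepsilon))}\operatorname{poly}(n,\log(1/\delta))$ one can list at most $16/\varepsilon^2$ quadratics so that, with probability at least $1-\delta$, every $q$ with $|\langle h,\chi_q\rangle|\ge\varepsilon$ satisfies $\rho(q+b)\le D$ for some listed $b$.*

*Proof.* Start with $h'=h$. Find $b$ whose absolute correlation with $h'$ is within $\varepsilon/12$ of the maximum, and estimate that correlation within $\varepsilon/12$. Stop if the estimate has magnitude below $\varepsilon/3$. Otherwise choose the constant term so that $\langle h',\chi_b\rangle\ge\varepsilon/4$, list $b$, and subtract $(\varepsilon/4)\chi_b$ from $h'$.

Each subtraction lowers $\|h'\|_2^2$ by at least $\varepsilon^2/16$. So there are at most $16/\varepsilon^2$ of them, and $|h'|\le1+4/\varepsilon$ throughout. Rescaling by this bound gives the stated time, and a union bound controls all errors.

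At termination every quadratic has absolute correlation at most $\varepsilon/2$ with $h'$. If $|\langle h,\chi_q\rangle|\ge\varepsilon$, then $\sum_b|\langle\chi_b,\chi_q\rangle|\ge2$. Some term is at least $\varepsilon^2/8$, which gives $\rho(q+b)\le D$. $\square$

*Proof of Theorem 1.3.* Put $\theta=2^{-D/2}\varepsilon/2$. For each $b$ in the covering list, put $f=h\chi_b$ and compute a Goldreich–Levin list $H$ for $f$ at threshold $\theta$. Enumerate all even $d\le D$, all $0\le s\le d$, and all tuples

$$y^0,\dots,y^s\in\mathbb F_2^d,\qquad v^0,\dots,v^s\in H.$$

There are $2^{O(D^2)}$ choices. For each, look for $(u,U)$ with

$$u+Uy^j=v^j\quad(0\le j\le s),\qquad \operatorname{rk}(B_b+A_i+UJU^\top)\in\mathcal R_i\quad(i\le k).\tag{11}$$

After parametrizing the solutions of the linear equations, Lemma 2.2 finds a solution of (11), if there is one, in time $2^{O(kD^2)}\operatorname{poly}(n)$. Keep one solution and record the $2^d$ candidates

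$$q_t(x)=b(x)+Q(U^\top x+t)+u\cdot x\qquad(t\in\mathbb F_2^d).$$

They have polar matrix $B_b+UJU^\top$, so they all lie in $\mathcal C$. Estimate every candidate's absolute correlation within $\varepsilon/4$ and return the best. If there is no candidate, return the failure symbol.

For correctness, condition on the success of all randomized steps. Let $q^*$ be optimal, with correlation at least $\varepsilon$. For some listed $b$ we have $q^*+b=Q(U^{*\top}x)+u^*\cdot x$ up to a constant, with $d\le D$. Let $L$ be the affine span of $\{y:u^*+U^*y\in H\}$. In (10), the terms outside $L$ contribute at most $2^{d/2}\theta\le\varepsilon/2$ to the correlation. Hence

$$\Big|2^{-d/2}\sum_{y\in L}(-1)^{Q(y)}\widehat f(u^*+U^*y)\Big|\ge\mathrm{OPT}_{\mathcal C}(h)-\varepsilon/2.\tag{12}$$

In particular $L$ is nonempty. Choose an affine basis $y^0,\dots,y^s$ of $L$ with $v^j=u^*+U^*y^j\in H$. For this choice, $(u^*,U^*)$ solves (11). The algorithm therefore finds some solution $(u,U)$, and $u+Uy=u^*+U^*y$ for all $y\in L$.

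The frequencies $u+Uy$ with $y\notin L$ are uncontrolled. We remove them by averaging over translates, as in [1, Proposition 5.1]. Let $t$ be uniform in the annihilator of the linear space $L+y^0$. By (10), the mean of $(-1)^{t\cdot y^0}\langle h,\chi_{q_t}\rangle$ is the expression inside the absolute value in (12). Some candidate thus has correlation at least $\mathrm{OPT}_{\mathcal C}(h)-\varepsilon/2$, and the final selection loses at most a further $\varepsilon/2$. $\square$

*Proof of Corollary 1.4.* For $k\le3$, repeat a cap if necessary and apply Theorem 1.1. If the class is nonempty, return the output of Theorem 1.3, or the member from Theorem 1.1 if that output is the failure symbol. When the optimum is below $\varepsilon$, every member is acceptable. For an exact even rank $r\le n$, use $x_1x_2+\dots+x_{r-1}x_r$ as the default member.

For $k\ge4$, run the supposed optimizer on $h=0$ and the instance of Theorem 1.2, with caps repeated as needed. Accept only if the output meets every cap. This is an RP algorithm for 3-SAT. $\square$

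## 7 Exact examples and limits

### 7.1 Inequality (4) is needed

On ten variables take $a_1=0$,

$$a_2=u_1v_1+u_2v_2+x_1y_1+x_2y_2,\qquad a_3=u_1w_1+u_2w_2+x_1y_2+x_2y_1+x_2y_2.$$

There are two singular blocks with $t=1$ and one invertible block with $t=2$. Thus $d_i=8$, $\tau=2$ and $\kappa_i=2$. The caps $(4,4,4)$ satisfy (3) and (5), but (4) requires a sum of at least $14$.

### 7.2 Inequality (5) is needed

On eight variables take $a_1=0$, $a_2=\sum_{j=1}^4x_jy_j$ and $a_3=x_1y_2+x_3y_4$. There are two Jordan blocks of type $2$ with $t=2$. Thus $(d_1,d_2,d_3)=(8,4,8)$, $\tau=0$ and $\kappa_2=4$. The caps $(2,6,2)$ satisfy (3) and (4), but (5) requires a sum of at least $12$.

### 7.3 Why the number of caps enters the exponent

By sparsification [14], the randomized Exponential Time Hypothesis excludes bounded-error algorithms with time $2^{o(\mu)}$ for 3-SAT with $\mu$ clauses.

**Proposition 7.1.** *Under this hypothesis, the guarantee of Theorem 1.3 cannot be achieved in time $2^{o(k)}\operatorname{poly}(n)$, even for caps, with $h=1$, $\varepsilon=1/8$ and $\delta=1/3$.*

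*Proof.* With one auxiliary variable per clause, write the formula as $O(\mu)$ quadratic equations in $z_1,\dots,z_s$, where $s=O(\mu)$. Let $Y$ have coordinates $0,0',\dots,s,s'$. For $u,v\in Y$ put $p_{ij}=u_iv_j+u_jv_i$, and impose

$$p_{00'}=1,\qquad p_{0i}=0,\qquad p_{0'i}=p_{0i'}\qquad(1\le i\le s).$$

A change of basis of $\operatorname{span}(u,v)$ preserves every $p_{ij}$, so we may assume $(u_0,u_{0'})=(1,0)$ and $(v_0,v_{0'})=(0,1)$. The conditions then say that $v_i=0$ and $u_i=v_{i'}=:z_i$, and they give $p_{ij'}=z_iz_j$. Every equation is therefore linear in the $p_{ij}$. Adding $p_{00'}=1$ where necessary, we obtain an equisatisfiable system of $O(\mu)$ equations $D_l(u,v)=1$ with $D_l$ alternating.

Since $\dim Y$ is even, there is a matrix $\Omega$ on $Y$ with $I+\Omega+\Omega^2=0$. Put $n=2\dim Y$ and

$$B_{l,c}=\begin{pmatrix}D_l&\Omega^c\\(\Omega^c)^\top&0\end{pmatrix}\qquad(c=0,1,2).$$

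These matrices are invertible. Use their $k=O(\mu)$ inverses as the polar matrices of the anchors, all with cap $n-2$. Polar rank zero is infeasible. By Lemma 2.1, the rank-two matrix $uv^\top+vu^\top$ is feasible exactly when $B_{l,c}(u,v)=1$ for all $l,c$. Summing over $c$ shows that the first components of $u,v$ solve the system. Conversely, a solution in $Y\oplus0$ satisfies all these equations.

A satisfiable formula therefore gives optimum $1/2$, attained by $(u\cdot x)(v\cdot x)$. An output with correlation at least $3/8$ then has polar rank two. For an unsatisfiable formula, no member of $\mathcal C$ has polar rank two. The rank of the output decides satisfiability. $\square$

## 8 Verification and mathematical organization

No statement relies on a computer calculation. Theorem 1.1 uses the classification of alternating pairs only to prove existence, and its algorithm never computes a normal form. Theorem 1.2 uses only the NP-completeness of 3-SAT. Theorem 1.3 uses the two Goldreich–Levin algorithms quoted in Section 6.

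The threshold is established for caps. For exact distances, Theorems 1.2 and 1.3 apply as stated, but we have not determined the complexity of feasibility with three anchors.

**AI assistance.** This manuscript, including its proofs, was produced by an AI system.
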